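\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ik}{\mathsf{IK}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\asg}{\mathbin{:=}}

\title{Closure Ordinals of the $\mu$-calculus over $\ik$:\\
$\Sigma^1_2$ Heights and Forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study closure ordinals of the $\mu$-calculus over models of the intuitionistic modal logic $\ik$.
We prove that the closure ordinals of strictly positive formulas are exactly the heights of well-founded lightface $\Sigma^1_2$ relations on the reals.
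We then use doubly negated variables to simulate forcing, and show that $\alpha+1$ is a closure ordinal whenever the set of ordinals below $\alpha$ is $\Sigma_1$-definable without parameters in the constructible universe $\LL$.
If $\VV=\LL$, these are all the successor closure ordinals.
One of our formulas has a closure ordinal if and only if $\LL$ has an inaccessible cardinal.
\end{abstract}

\section{Introduction}
We prove lower bounds on the length of least fixed-point inductions over $\ik$-models.
For strictly positive formulas, we match them with upper bounds in $\mathsf{ZFC}$.
For arbitrary formulas, we match them up to one step under the assumption $\VV=\LL$.

Pacheco~\cite{Pac26} gave evaluation games for the constructive $\mu$-calculus and used them to obtain non-wellfounded proof systems, including one for $\ik$-models.
In these games the players swap roles on entering the antecedent of an implication.
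The correctness proof assigns to each position a \emph{signature}, a tuple of ordinals recording which approximants of the fixed-points are needed there.
These ordinals depend on the model, and one may ask for a bound depending only on the formula.
The least bound for the induction defining $\mu X.\varphi$ is the \emph{closure ordinal} of $\varphi$.
Some formulas, such as $\Box X$, have none.
Our question is how large the bound can be when it exists.

The known answers for related logics are small.
In intuitionistic propositional logic, closure ordinals are finite~\cite{Rui84,GGS18}.
In the classical $\mu$-calculus, Czarnecki~\cite{Cza10} obtained every ordinal below $\omega^2$.
Gouveia and Santocanale~\cite{GS19} obtained $\omega_1$ and proved closure under sums.
For several fragments, the countable closure ordinals are bounded by $\omega^2$~\cite{AL13,ABL25,NPS25}.
In particular, Niwi\'nski, Parys and Skrzypczak~\cite{NPS25} treat the formulas in which $X$ is outside the scope of all fixed-point operators.
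With converse modalities, Milanese and Venema~\cite{MV19} obtained every ordinal below $\omega^\omega$.

\subparagraph*{Our contribution}
We first consider strictly positive formulas, where a role swap can only lead into a closed subformula.
Their closure ordinals over $\ik$-models are exactly the heights of well-founded $\Sigma^1_2$ relations on the reals (Theorem~\ref{thm:strict}).
So they include all computable ordinals, $\omega_1^{\mathrm{CK}}$, $\omega_1^\LL$ and $\omega_1\cdot\omega_1$, and they are all below $\omega_2$.
Each nonzero one is attained by a formula in which $X$ occurs once, outside the scope of all fixed-point operators.

We then allow two role swaps between regenerations of $X$.
This is enough to express a forcing relation.
We obtain the closure ordinal $\alpha+1$ whenever $\alpha$, as a set of ordinals, is $\Sigma_1$-definable without parameters in $\LL$ (Theorem~\ref{thm:forcing}).
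If $\VV=\LL$, there are no other successor closure ordinals.
In that case $\omega_2+1$ and $\aleph_\omega+1$ are closure ordinals which need role swaps, while $\omega_2$ is not a closure ordinal at all.

We build on several older ideas.
We code numbers by ladders of Rieger--Nishimura type, as Shehtman and Chagrov did in their undecidability proofs for intermediate logics; see~\cite{CZ97}.
The reading of double negation in a Kripke model as forcing goes back to Kripke; see~\cite{Fit69}.
Our upper bound combines the gluing of Kripke models, familiar from the disjunction property, with a rank argument like the one for the undefinability of well-order~\cite{LE66}.

\section{The $\mu$-calculus over $\ik$}
We work in $\mathsf{ZFC}$ and refer to~\cite{Jec03,Mos09} for set theory.
A \emph{real} is a subset of $\omega$.
All definability is lightface, that is, without parameters.

\subsection{Syntax}
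The \emph{formulas} are given by
\[
\varphi ::= P\mid X\mid\bot\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\varphi\to\varphi\mid\Box\varphi\mid\Diamond\varphi\mid\mu X.\varphi\mid\nu X.\varphi .
\]
In $\mu X.\varphi$ and $\nu X.\varphi$, the variable $X$ must be \emph{positive} in $\varphi$: each free occurrence lies inside an even number of antecedents.
We define $\neg$, $\top$ and $\leftrightarrow$ as usual, and assume that distinct binders use distinct variables.
A \emph{sentence} has no free variables.
We write $\varphi(X)$ when $X$ is positive in $\varphi$ and no other variable is free.

A formula is \emph{strictly positive} if it is built from variables and arbitrary sentences using $\land,\lor,\Box,\Diamond,\mu,\nu$ and implications whose antecedent is a sentence.

\subsection{Kripke Semantics}
\begin{definition}[\cite{Sim94,Pac26}]
An \emph{$\ik$-model} $M=\tuple{W,\preceq,R,V}$ consists of a non-empty set $W$, a preorder $\preceq$ and a relation $R$ on $W$, and a $\preceq$-upset $V(P)$ for each proposition $P$.
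We require:
\begin{itemize}
\item \emph{forward confluence}: if $w\preceq w'$ and $wRv$, then $w'Rv'$ for some $v'\succeq v$;
\item \emph{backward confluence}: if $wRv\preceq v'$, then $w'Rv'$ for some $w'\succeq w$.
\end{itemize}
\end{definition}

The connectives $\bot,\land,\lor$ are evaluated locally, and $\mu,\nu$ denote least and greatest fixed-points. Furthermore:
\begin{itemize}
\item $w\models\varphi\to\psi$ iff every $v\succeq w$ satisfying $\varphi$ satisfies $\psi$;
\item $w\models\Box\varphi$ iff $u\models\varphi$ whenever $w\preceq vRu$;
\item $w\models\Diamond\varphi$ iff every $v\succeq w$ has an $R$-successor satisfying $\varphi$.
\end{itemize}
If the free variables denote upsets, then the value $\|\varphi\|^M$ is an upset.
By forward confluence, $\Diamond\varphi$ then holds at $w$ iff some $R$-successor of $w$ satisfies $\varphi$.

\begin{definition}
The \emph{approximants} of $\varphi(X)$ in $M$ are the upsets
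\[
\varphi^\beta_M:=\bigcup_{\gamma<\beta}\|\varphi(\varphi^\gamma_M)\|^M .
\]
The \emph{stage} $|w|_M$ is the least $\beta$ with $w\in\varphi^{\beta+1}_M$, or $\infty$ if there is none.
Let $\St(\varphi)$ be the class of ordinals which are the stage of some world in some $\ik$-model.
It is an initial segment of the ordinals.
If it is a set, we call it the \emph{closure ordinal} of $\varphi$.
\end{definition}
\noindent Equivalently, the closure ordinal is the least $\alpha$ such that $\varphi^\alpha_M=\|\mu X.\varphi\|^M$ for all $\ik$-models $M$.

\subsection{Arithmetical Formulas}
We will write our examples in a language with variables $x,y,\dots$ for numbers.
\emph{Terms} are built from these variables and $0$ by $t\mapsto t+1$.
A \emph{command} is an expression $x\asg t$.
The \emph{arithmetical formulas} are given by
\begin{align*}
\psi::={}& Q(\bar t)\mid t=t'\mid X\mid\bot\mid\psi\land\psi\mid\psi\lor\psi\mid\psi\to\psi\\
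&\mid[x\asg t]\psi\mid\mu X.\psi\mid\nu X.\psi,
\end{align*}
where $Q$ is a predicate symbol of positive arity and bound fixed-point variables are positive.

\begin{definition}
An \emph{$\omega$-model} is a preorder $\tuple{K,\preceq}$ with an upset $\|Q(\bar n)\|$ for each predicate $Q$ and tuple $\bar n$ of natural numbers.
A \emph{state} is a pair $(p,s)$, where $p\in K$ and $s$ assigns natural numbers to the number variables in use.
States are ordered by $(p,s)\preceq(q,s)$ iff $p\preceq q$.
\end{definition}

Arithmetical formulas and fixed-point variables denote upsets of states.
Atomic formulas have the obvious meaning, with $=$ read as true equality.
For a command $c=(x\asg t)$, let $s^c$ be $s$ with the value of $x$ changed to $s(t)$.
Then $[c]\psi$ holds at $(p,s)$ iff $\psi$ holds at $(p,s^c)$.
The other clauses are as before.
With $Y$ fresh, the abbreviations
\[
\forall x\,\psi:=[x\asg0]\,\nu Y.(\psi\land[x\asg x+1]Y),\quad
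\exists x\,\psi:=[x\asg0]\,\mu Y.(\psi\lor[x\asg x+1]Y)
\]
express the usual quantifiers over the constant domain $\omega$.
When only the value $n$ of $x$ matters, we write $(p,n)$ for the state and $p\models\psi(n)$ for truth at it.

We define approximants and $\St(\psi)$ as above, using states of $\omega$-models.
Strict positivity is also defined as above, with $[c]$ in place of the modalities; here a sentence may have free number variables.

\begin{proposition}\label{prop:simulation}
For every arithmetical $\psi(X)$ with $\St(\psi)\neq\emptyset$, there is a formula $\varphi(X)$ with $\St(\varphi)=\St(\psi)$.
If $\psi$ is strictly positive, so is $\varphi$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:simulation}.
\end{proof}

\section{Gluing $\ik$-models}
In this section we prepare the upper bounds.
Fix a formula $\varphi(X)$.
For a subformula $\chi$ of $\mu X.\varphi$, we write $\|\chi\|^M$ for its value when each variable denotes the fixed-point that binds it.

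\begin{definition}
For $\ik$-models $M$ and $N$, write $M\sqsubseteq N$ if $M$ is an induced substructure of $N$ and, for all $u,v\in M$:
\begin{itemize}
\item $u\in\|\chi\|^M$ iff $u\in\|\chi\|^N$, for all subformulas $\chi$ of $\mu X.\varphi$; and
\item $|u|_M\le|v|_M$ iff $|u|_N\le|v|_N$.
\end{itemize}
\end{definition}
\noindent The relation $\sqsubseteq$ is transitive.
Also, if $M\subseteq M'$ and both are $\sqsubseteq N$, then $M\sqsubseteq M'$.

\begin{lemma}\label{lem:absolute}
\begin{enumerate}
\item The class $\St(\varphi)$ is $\Sigma_1$-definable.
\item For countable $M$, the relations $u\in\|\chi\|^M$ and $|u|_M\le|v|_M$ are $\Delta^1_2$ in $u$, $v$ and a real coding $M$, uniformly.
\item Every countable subset of an $\ik$-model $N$ is contained in a countable $M\sqsubseteq N$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:absolute}.
\end{proof}

Let $T$ be a tree with no infinite branch, and let $(M_\tau)_{\tau\in T}$ be $\ik$-models with $M_\tau\sqsubseteq M_{\tau'}$ whenever $\tau\le\tau'$.
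Their \emph{gluing} $N$ has the worlds $(\tau,u)$ with $u\in M_\tau$, and
\begin{align*}
(\tau,u)\preceq(\tau',v)&\iff \tau\le\tau'\text{ and }u\preceq v\text{ in }M_{\tau'},\\
(\tau,u)\,R\,(\tau',v)&\iff \tau=\tau'\text{ and }uRv\text{ in }M_\tau .
\end{align*}
The world $(\tau,u)$ satisfies the same propositions as $u$.
Each instance of confluence involves two nodes $\tau\le\tau'$ and can be completed in $M_{\tau'}$.
So $N$ is an $\ik$-model.

We compute truth in $N$ with the evaluation game of~\cite[Section~3]{Pac26}.
Its main positions consist of a world $u$, a subformula $\chi$, and an assignment of the roles of Verifier and Refuter to the players.
Refuter makes the universal choices in the semantic clauses and Verifier the existential ones.
The roles are swapped on entering an antecedent, and an infinite play is decided by the outermost variable regenerated infinitely often.
We use the following fact: the current Verifier has a winning strategy if $u\in\|\chi\|^M$, and the current Refuter has one otherwise.
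This is stated for well-named sentences in~\cite[Theorem~4]{Pac26}.
In the form just given, it is the adequacy theorem for the classical $\mu$-calculus~\cite{BW18}, since the clauses for $\to,\Box,\Diamond$ are classical modal clauses over the two relations $\preceq$ and $R$.

\begin{lemma}\label{lem:gluing}
For all subformulas $\chi$ of $\mu X.\varphi$, we have $(\tau,u)\in\|\chi\|^N$ iff $u\in\|\chi\|^{M_\tau}$.
\end{lemma}
\begin{proof}
The player who wins from $u$ and $\chi$ in $M_\tau$ follows a winning strategy for $M_\tau$ for as long as the first coordinate is $\tau$.
The opponent can change it to some $\tau'>\tau$ only by moving from a main position whose formula is an implication, a box or a diamond.
That position is winning for our player in $M_\tau$, and hence in $M_{\tau'}$, as $M_\tau\sqsubseteq M_{\tau'}$.
The opponent's move is legal in $M_{\tau'}$, so our player can continue with a winning strategy for $M_{\tau'}$.
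As $T$ has no infinite branch, there are finitely many such changes.
So a final segment of the play follows a winning strategy in a single model, and our player wins.
\end{proof}

\begin{proposition}\label{prop:cofinality}
Every closure ordinal has cofinality at most $2^{\aleph_0}$.
\end{proposition}
\begin{proof}
Suppose that $\St(\varphi)=\alpha$ has larger cofinality.
For each $\beta<\alpha$, choose $N_\beta$, a world $w_\beta$ of stage $\beta$ in it, and a countable $M_\beta\sqsubseteq N_\beta$ containing $w_\beta$.
There are at most $2^{\aleph_0}$ isomorphism types of pairs $(M_\beta,w_\beta)$.
So, after renaming, $(M_\beta,w_\beta)$ is the same pair $(M,w)$ for all $\beta$ in a cofinal set $B\subseteq\alpha$.

Glue along the tree with $M$ at the root $r$ and $N_\beta$ at a leaf $\beta$, for each $\beta\in B$.
The copy of $N_\beta$ is closed under $\preceq$ and $R$, so $(\beta,w)$ has stage $\beta$.
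As $(r,w)\preceq(\beta,w)$ for all $\beta\in B$, the stage of $(r,w)$ is at least $\alpha$.
By Lemma~\ref{lem:gluing}, it is not $\infty$.
This contradicts $\St(\varphi)=\alpha$.
\end{proof}

\section{Strictly Positive Formulas}
A \emph{$\Sigma^1_2$ relation} is a pair $\tuple{A,\lhd}$, where $A$ is a $\Sigma^1_2$ set of reals and ${\lhd}\subseteq A\times A$ is $\Sigma^1_2$.
On the well-founded part, put $\rk(a):=\sup\{\rk(b)+1\mid b\lhd a\}$; elsewhere, put $\rk(a):=\infty$.
The \emph{height} of a well-founded relation is the ordinal $\{\rk(a)\mid a\in A\}$.

Lemmas~\ref{lem:lower} and~\ref{lem:upper} give the two directions of our first main result.
\begin{theorem}\label{thm:strict}
An ordinal is the closure ordinal of a strictly positive formula over $\ik$-models iff it is the height of a well-founded $\Sigma^1_2$ relation.
\end{theorem}

\begin{corollary}\label{cor:strict}
All computable ordinals, $\omega_1^{\mathrm{CK}}$, $\omega_1^\LL$ and $\omega_1\cdot\omega_1$ are closure ordinals of strictly positive formulas.
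Every closure ordinal of a strictly positive formula is below $\omega_2$.
\end{corollary}
\begin{proof}
Compare codes of well-orders by order type.
Restricting to the codes of the proper initial segments of a fixed computable well-order, to the computable codes, or to the constructible codes gives $\Sigma^1_2$ relations with the first three kinds of height.
The lexicographic order on pairs of codes has height $\omega_1\cdot\omega_1$.
By the theorems of Shoenfield and Kunen--Martin, every well-founded $\Sigma^1_2$ relation has height below $\omega_2$~\cite[Section~2G]{Mos09}.
\end{proof}

\subsection{Lower Bound}
We use the following normal form.
For every $\Sigma^1_2$ set $B$ of tuples of reals, there is a first-order sentence $\sigma_B$ with auxiliary predicates, one of which is a binary predicate $<$, such that
\[
\bar a\in B\iff\text{some expansion of }\tuple{\omega,0,+1,\bar a}\text{ satisfies }\sigma_B\text{ and has $<$ well-founded.}
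\]
Indeed, by the normal form for $\Pi^1_1$ sets, $\bar a\in B$ iff, for some real $b$, a fixed relation arithmetical in $\bar a,b$ is well-founded.
We take auxiliary predicates for $b$, for this relation, and for the graphs of addition and multiplication, which $\sigma_B$ determines by their recursion equations.

\begin{lemma}\label{lem:lower}
The height $\alpha$ of a well-founded $\Sigma^1_2$ relation $\tuple{A,\lhd}$ is the closure ordinal of a strictly positive formula.
\end{lemma}
\begin{proof}
If $\alpha=0$, take $\bot$.
Otherwise, by Proposition~\ref{prop:simulation}, it suffices to find an arithmetical formula.

Let $D$ be a binary predicate; we think of $D(k,\cdot)$ as the $k$th real of a descending sequence.
Let $x$ be a variable not used in $\sigma_A$ or $\sigma_\lhd$.
In $\sigma_A$, read the real as $D(x,\cdot)$ and give each auxiliary predicate the extra first argument $x$.
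Let $\mathsf{In}(x)$ be the conjunction of:
\begin{itemize}
\item this version of $\sigma_A$;
\item $\forall\bar y\,(Q(x,\bar y)\lor\neg Q(x,\bar y))$, for $Q=D$ and for each auxiliary predicate $Q$;
\item $\forall y\,\mu Y.\forall y'\,(y'<_xy\to[y\asg y']Y)$.
\end{itemize}
Define $\mathsf{Step}(x)$ in the same way from $\sigma_\lhd$, with new auxiliary predicates.
Here the two reals are $D(x+1,\cdot)$ and $D(x,\cdot)$, and the second item is included for both.

If $p\models\mathsf{In}(k)$, the second item makes all the relations involved constant above $p$.
So the other items are evaluated classically, and the third says that $<_k$ is well-founded.
Thus $D(k,\cdot)$ denotes the same real $a(p,k)\in A$ at all $q\succeq p$.
Similarly, $p\models\mathsf{Step}(k)$ implies $a(p,k+1)\lhd a(p,k)$.
Put
\[
\psi(X):=\mathsf{In}(x)\land\bigl(\mathsf{Step}(x)\land\mathsf{In}(x+1)\to[x\asg x+1]X\bigr).
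\]
This formula is strictly positive.
By induction on $\beta$, if $p\models\mathsf{In}(k)$ and $\rk(a(p,k))=\beta$, then $(p,k)\in\psi^{\beta+1}$.
So $\psi^\alpha$ contains every state satisfying $\mathsf{In}(x)$, and $\St(\psi)\subseteq\alpha$.

For the converse, let $K$ consist of the non-empty finite sequences $p=\tuple{a_0,\dots,a_n}$ in $A$ with $a_{k+1}\lhd a_k$ for $k<n$, ordered by extension.
Fix a witnessing expansion for each element of $A$ and each pair in $\lhd$.
At $p$, for $k\le n$, interpret $D(k,\cdot)$ by $a_k$ and the predicates of $\mathsf{In}(k)$ by the expansion for $a_k$.
For $k<n$, interpret the predicates of $\mathsf{Step}(k)$ by the expansion for $(a_{k+1},a_k)$.
All other instances of the predicates are false at $p$.
Then $p\models\mathsf{In}(k)$ for $k\le n$, and $p\models\mathsf{Step}(k)$ for $k<n$.

We show by induction on $\beta$ that $(p,n)\notin\psi^\beta$ if $\beta\le\rk(a_n)$.
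Otherwise $(p,n)\in\psi^{\gamma+1}$ for some $\gamma<\beta$.
Extend $p$ to $q$ by some $b\lhd a_n$ with $\rk(b)\ge\gamma$.
The implication in $\psi$ gives $(q,n+1)\in\psi^\gamma$, against the induction hypothesis.
So $(p,n)$ has stage $\rk(a_n)$, and $\alpha\subseteq\St(\psi)$.
\end{proof}
\noindent Both in $\psi$ and in its translation, $X$ occurs once and lies outside the scope of all fixed-point operators.

\subsection{Upper Bound}
\begin{lemma}\label{lem:upper}
If a strictly positive formula $\varphi(X)$ has a closure ordinal, then it is the height of a well-founded $\Sigma^1_2$ relation.
\end{lemma}
\begin{proof}
Let $A$ be the set of codes of pairs $(M,w)$, where $M$ is a countable $\ik$-model and $|w|_M<\infty$.
Put $(M',w')\lhd(M,w)$ iff there is an isomorphism $e$ from $M$ onto some $e[M]\sqsubseteq M'$ such that $|w'|_{M'}<|e(w)|_{M'}$.
By Lemma~\ref{lem:absolute}(2), this is a $\Sigma^1_2$ relation.
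We prove that, for every ordinal $\beta$,
\begin{equation}\label{eq:rank}
\beta\in\St(\varphi)\iff\rk(M,w)\ge\beta\text{ for some }(M,w)\in A.
\end{equation}
If $\St(\varphi)$ is a set, it follows that no rank is $\infty$ and that the height is $\St(\varphi)$.

For the implication from left to right, fix a model $N$.
We show by induction on $|w|_N<\infty$ that $\rk(M,w)\ge|w|_N$ for all countable $M\sqsubseteq N$ containing $w$.
Given $\gamma<|w|_N$, choose $w'$ of stage $\gamma$ in $N$.
By Lemma~\ref{lem:absolute}(3), there is a countable $M'\sqsubseteq N$ containing $M$ and $w'$.
Then $(M',w')\lhd(M,w)$, and $\rk(M',w')\ge\gamma$ by the induction hypothesis.

For the other implication, suppose $\rk(M,w)\ge\beta$.
Let $T$ be the tree of finite decreasing sequences of ordinals below $\beta$.
Let $o(\tau)$ be the last entry of $\tau$, with $o(\emptyset):=\beta$.
Starting with $(M,w)$ at the root, choose pairs $(M_\tau,w_\tau)$ of rank at least $o(\tau)$, so that the pair at each child is $\lhd$-below the pair at its parent.
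After renaming, the embeddings are inclusions.
Let $N$ be the gluing.

For $U\subseteq N$, write $U_\tau:=\{u\mid(\tau,u)\in U\}$.
For each subformula $\chi(\bar Y)$ arising in the construction of $\varphi$ as a strictly positive formula, and all upsets $\bar U$ of $N$, we have
\begin{equation}\label{eq:slice}
\bigl(\|\chi(\bar U)\|^N\bigr)_\tau\subseteq\|\chi(\bar U_\tau)\|^{M_\tau}.
\end{equation}
This is proved by induction on $\chi$:
\begin{itemize}
\item For sentences, Lemma~\ref{lem:gluing} gives equality. The cases of variables, $\land$ and $\lor$ are immediate.
\item For $\Box$, $\Diamond$ and $\to$, restrict the quantifier over $\preceq$-successors to the worlds with first coordinate $\tau$. The relation $R$ preserves this coordinate, and antecedents are sentences, for which we have equality.
\item For $\nu Y.\chi$, the left side of~\eqref{eq:slice} is a post-fixed-point in $M_\tau$. For $\mu Y.\chi$, use a side induction on the approximants.
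\end{itemize}

We now show by induction on $\gamma$, for all $\tau$ at once:
\begin{equation}\label{eq:stage}
\text{if }\gamma\le o(\tau)\text{ and }(\tau,u)\in\varphi_N^\gamma,\text{ then }|u|_{M_\tau}<|w_\tau|_{M_\tau}.
\end{equation}
Take $\delta<\gamma$ with $(\tau,u)\in\varphi_N^{\delta+1}$.
Let $\tau'$ extend $\tau$ by $\delta$, and let $\varepsilon:=|w_{\tau'}|_{M_{\tau'}}$.
The induction hypothesis gives $(\varphi^\delta_N)_{\tau'}\subseteq\varphi^\varepsilon_{M_{\tau'}}$.
As approximants are upsets, $(\tau',u)\in\varphi_N^{\delta+1}$.
By~\eqref{eq:slice}, $u\in\varphi^{\varepsilon+1}_{M_{\tau'}}$.
So $|u|_{M_{\tau'}}\le\varepsilon<|w_\tau|_{M_{\tau'}}$, and~\eqref{eq:stage} follows from $M_\tau\sqsubseteq M_{\tau'}$.

By~\eqref{eq:stage}, the stage of $(\emptyset,w)$ in $N$ is at least $\beta$.
By Lemma~\ref{lem:gluing}, it is not $\infty$.
Hence $\beta\in\St(\varphi)$, which proves~\eqref{eq:rank}.
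\end{proof}

\section{Role Swaps and Forcing}
Strict positivity was used only in~\eqref{eq:slice}.
We now show what a double negation in front of the variable can do.

\begin{theorem}\label{thm:forcing}
For every $\Sigma_1$ formula $\theta(v)$ of set theory, there is a formula $\varphi(X)$ such that
\[
\St(\varphi)=\{\beta\mid\LL\models\forall\gamma<\beta\;\theta(\gamma)\}.
\]
In particular, if $\{\gamma\mid\gamma<\alpha\}$ is $\Sigma_1$-definable in $\LL$, then $\alpha+1$ is a closure ordinal over $\ik$-models.
\end{theorem}

\subsection{Generic Ranks}
Let $K$ be an $\omega$-model with a binary predicate $E$.
We regard $K$ as a forcing notion in which $q\succeq p$ means that $q$ is stronger than $p$.
Let $\dot E$ name the set of pairs $(m,n)$ such that some condition in the generic filter satisfies $E(m,n)$.
In forcing statements, $\rk(n)$ is the rank of $n$ in $\tuple{\omega,\dot E}$, which is $\infty$ outside the well-founded part.

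Write each first-order formula $\sigma$ in the language $\{E,=\}$ using only $\neg$, $\land$ and $\forall$.
Let $\sigma^{N}$ be obtained by doubly negating its atomic formulas.
The Kripke clauses for $\sigma^N$ are the recursive clauses of the forcing relation, so
\begin{equation}\label{eq:forcing}
p\models\sigma^N(\bar n)\iff p\Vdash\text{``}\tuple{\omega,\dot E}\models\sigma(\bar n)\text{''}.
\end{equation}
We extend this to the approximants of
\[
\mathsf{Pred}(X):=\forall y\,\bigl(E(y,x)\to\neg\neg[x\asg y]X\bigr).
\]

\begin{lemma}\label{lem:generic}
Let $\chi(x)$ be an arithmetical formula without free fixed-point variables, whose truth depends on no number variable other than $x$.
Suppose that $p\models\chi(n)$ and $p\models E(m,n)$ always imply $p\models\chi(m)$.
Let $\psi:=\chi\land\mathsf{Pred}(X)$.
Then, for all $\beta$,
\[
(p,n)\in\psi^{\beta+1}\iff p\models\chi(n)\text{ and }p\Vdash\rk(n)\le\beta .
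\]
\end{lemma}
\begin{proof}
We use induction on $\beta$. Let $X$ denote $\psi^\beta$, and suppose $q\models\chi(m)$.
By the induction hypothesis, $\neg\neg X$ holds at $(q,m)$ iff the conditions which force $\rk(m)\le\gamma$ for some $\gamma<\beta$ are dense above $q$.
This holds iff $q\Vdash\rk(m)<\beta$.

Now suppose $p\models\chi(n)$.
Every $q\succeq p$ satisfying $E(m,n)$ satisfies $\chi(m)$.
So $(p,n)\in\psi^{\beta+1}$ iff, for all $m$, every such $q$ forces $\rk(m)<\beta$.
This says that $p$ forces all $\dot E$-predecessors of $n$ to have rank below $\beta$, that is, $p\Vdash\rk(n)\le\beta$.
\end{proof}

Put $\mathsf{WF}:=\forall x\,\mu Y.\mathsf{Pred}(Y)$.
By Lemma~\ref{lem:generic} with $\chi=\top$, we have $p\models\mathsf{WF}$ iff, for each $n$, there is an ordinal $\beta$ with $p\Vdash\rk(n)\le\beta$.
In particular, such a $p$ forces $\dot E$ to be well-founded.

\subsection{Lower Bound}
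\begin{proof}[Proof of Theorem~\ref{thm:forcing}]
There is a sentence $\lambda$, including extensionality, such that $\mathsf{ZFC}$ proves the following: every transitive set satisfying $\lambda$ is a level $\LL_\delta$, and $\LL_\delta\models\lambda$ for arbitrarily large $\delta$~\cite[Chapter~13]{Jec03}.
Writing $E$ for membership, put
\begin{align*}
\sigma(x)&:=\lambda\land\text{``$x$ is an ordinal''}\land\forall v\,(E(v,x)\to\theta(v)),\\
\chi(x)&:=\mathsf{WF}\land\sigma^N(x),\\
\psi(X)&:=\chi(x)\land\mathsf{Pred}(X).
\end{align*}
Let $C$ be the class in the statement of the theorem.
It contains $0$, so by Proposition~\ref{prop:simulation} it suffices to show $\St(\psi)=C$.

Suppose $p\models\chi(n)$ in some $\omega$-model.
By~\eqref{eq:forcing}, $p$ forces that $\tuple{\omega,\dot E}$ is well-founded and satisfies $\sigma(n)$.
So $p$ forces that this structure collapses to some $\LL_\delta$, and that $n$ collapses to an ordinal $\beta=\rk(n)$ with $\LL_\delta\models\theta(\gamma)$ for all $\gamma<\beta$.
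Forcing does not change $\LL$, and $\Sigma_1$ formulas are upward absolute, so $\beta\in C$.
Moreover, $p$ forces $\sigma$ to hold of all $\dot E$-predecessors of $n$.
Hence $\chi$ satisfies the hypothesis of Lemma~\ref{lem:generic}.

We show $\St(\psi)\subseteq C$.
If $C$ is not the class of all ordinals, then $C=\alpha+1$, where $\alpha$ is least such that $\LL\not\models\theta(\alpha)$.
By the previous paragraph and Lemma~\ref{lem:generic}, every state satisfying $\chi$ is in $\psi^{\alpha+1}$.
So no ordinal above $\alpha$ is a stage.

Conversely, let $\beta\in C$.
Choose an infinite $\delta>\beta$ such that $\LL_\delta$ satisfies $\lambda$ and contains a witness to $\theta(\gamma)$ for each $\gamma<\beta$.
Let $K$ consist of the finite injective partial functions from $\omega$ to $\LL_\delta$, ordered by inclusion.
Let $p\models E(m,n)$ iff $p(m)$ and $p(n)$ are defined and $p(m)\in p(n)$.
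The union of the generic filter is forced to be an isomorphism from $\tuple{\omega,\dot E}$ onto $\tuple{\LL_\delta,\in}$.
So the condition $p=\{(0,\beta)\}$ forces $\sigma(0)$, forces $\rk(0)=\beta$, and forces all ranks to be below $\delta$.
Hence $p\models\chi(0)$, and $(p,0)$ has stage $\beta$ by Lemma~\ref{lem:generic}.
\end{proof}

\subsection{Consequences}
\begin{corollary}
Assume $\VV=\LL$.
\begin{enumerate}
\item The ordinal $\alpha+1$ is a closure ordinal iff $\{\gamma\mid\gamma<\alpha\}$ is $\Sigma_1$-definable.
\item Both $\omega_2+1$ and $\aleph_\omega+1$ are closure ordinals, but not of strictly positive formulas.
\item The ordinal $\omega_2$ is not a closure ordinal.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), one direction is Theorem~\ref{thm:forcing}.
If $\St(\varphi)=\alpha+1$, then $\gamma<\alpha$ iff $\gamma+1\in\St(\varphi)$, and this is $\Sigma_1$ by Lemma~\ref{lem:absolute}(1).

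For (2), note that $\gamma<\aleph_n$ iff there are ordinals $\delta_0=\omega,\delta_1,\dots,\delta_n$ such that $\gamma<\delta_n$ and each ordinal below $\delta_{i+1}$ injects into $\delta_i$.
This is $\Sigma_1$ in $\gamma$ and $n$.
So (1) applies to $\omega_2$ and $\aleph_\omega$, and Corollary~\ref{cor:strict} gives the rest.

Item (3) follows from Proposition~\ref{prop:cofinality}, since $2^{\aleph_0}=\aleph_1$.
\end{proof}
\noindent By (3), we cannot replace $\alpha+1$ by $\alpha$ in Theorem~\ref{thm:forcing}.
Our last example needs no assumption beyond $\mathsf{ZFC}$.

\begin{corollary}
There is a formula which has a closure ordinal over $\ik$-models iff $\LL$ has an inaccessible cardinal.
In that case the closure ordinal is $\kappa+1$, where $\kappa$ is the least inaccessible cardinal of $\LL$.
\end{corollary}
\begin{proof}
Let $\theta(\gamma)$ say that $\gamma\le\omega$, or that some smaller ordinal maps cofinally into $\gamma$, or that there is $\delta<\gamma$ into which every ordinal below $\gamma$ injects.
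This can be written as a $\Sigma_1$ formula.
It fails exactly at the uncountable regular limit cardinals, and in $\LL$ these are the inaccessible cardinals.
Apply Theorem~\ref{thm:forcing}.
\end{proof}

\section{Future Work}
For formulas which are not strictly positive, our characterization covers only successor ordinals and assumes $\VV=\LL$.
Is there a natural description of all closure ordinals in $\mathsf{ZFC}$?
It would have to combine the ground-model reals of Lemma~\ref{lem:lower} with the generic structures of Theorem~\ref{thm:forcing}.

Both the ladders and the gluing need $\preceq$ to branch.
So our proofs do not apply to the locally linear $\mathsf{GK}$-models of~\cite{Pac26}.
Which closure ordinals occur there?

\appendix
\section{Proof of Proposition~\ref{prop:simulation}}\label{app:simulation}
We first treat $=$ as an ordinary predicate and conjoin to $\psi$ the sentence
\[
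\forall x\forall y\,\bigl(0=0\land\neg(0=x+1)\land\neg(x+1=0)\land(x=y\leftrightarrow x+1=y+1)\bigr).
\]
On the upset where this holds, $=$ is true equality, so $\St(\psi)$ is unchanged.
By repeating arguments, we may also assume that all predicates have arity at least two.

\subparagraph*{The translation}
Let $z$ be a new number variable.
We use the finitely many commands of $\psi$, together with $z\asg0$ and $z\asg z+1$.
An \emph{index} is a pair $\ell=(Q,j)$, where $Q$ occurs in $\psi$ and $j$ is one of its argument places.

The \emph{data propositions} are $G$ and the propositions $P^\ell_{v,i}$, where $\ell$ is an index, $i\in\mathbb Z/3$, and $v$ is $0$, $z$ or a number variable of $\psi$.
A \emph{data formula} is built from them using $\bot,\land,\lor,\to$.
Extend the notation to all terms by
\[
P^\ell_{t+1,i}:=P^\ell_{t,i}\to P^\ell_{t,i+1}\lor P^\ell_{t,i+2}.
\]
We identify each natural number with the closed term denoting it.
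For $c=(x\asg t)$ and a data formula $\pi$, let $\pi^c$ be the result of substituting $P^\ell_{t,i}$ for each $P^\ell_{x,i}$.

Take a further proposition $T_c$ for each command $c$, and abbreviate $\Box(T_c\to\xi)$ by $\Box_c\,\xi$.
With $P$ ranging over the data propositions, put
\begin{align*}
\mathsf{Ax}&:=\nu Y.\Bigl(\Box Y\land\bigwedge_c\Diamond T_c\land\bigwedge_{c,P}\bigl((P^c\to\Box_cP)\land(\Diamond(T_c\land P)\to P^c)\bigr)\Bigr),\\
\mathsf{Num}_x&:=\Box_{z\asg0}\;\mu Y.\Bigl(\bigwedge_{\ell,i}(P^\ell_{x,i}\leftrightarrow P^\ell_{z,i})\lor\Box_{z\asg z+1}Y\Bigr).
\end{align*}
The translation $*$ commutes with $\land,\lor,\to,\mu,\nu$. Its other clauses are
\begin{gather*}
\bot^*:=G,\qquad Y^*:=G\lor Y,\qquad([c]\xi)^*:=\Box_c\,\xi^*,\\
Q(\bar t)^*:=G\lor\Bigl(\bigwedge_jP^{(Q,j)}_{t_j,1}\to\bigvee_jP^{(Q,j)}_{t_j,0}\Bigr).
\end{gather*}
Let $\varphi:=\mathsf{Ax}\land\bigwedge_x\mathsf{Num}_x\land\psi^*$, where $x$ ranges over the number variables of $\psi$.
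If $\psi$ is strictly positive, so is $\varphi$.

\subparagraph*{From $\ik$-models to $\omega$-models}
Fix an $\ik$-model $M$.
The worlds satisfying $\mathsf{Ax}$ are closed under $\preceq$ and $R$.
Write $w\to_cv$ if $w\models\mathsf{Ax}$, $wRv$ and $v\models T_c$.
For $w\models\mathsf{Ax}$, we have:
\begin{enumerate}
\item[(a)] There is $v$ with $w\to_cv$.
\item[(b)] Let $w\to_cv$. For each $w'\succeq w$ there is $v'\succeq v$ with $w'\to_cv'$, and for each $v'\succeq v$ there is $w'\succeq w$ with $w'\to_cv'$.
\item[(c)] If $w\to_cv$ and $\pi$ is a data formula, then $w\models\pi^c$ iff $v\models\pi$.
\item[(d)] $w\models\Box_c\,\xi$ iff $v\models\xi$ whenever $w\preceq w'\to_cv$.
\end{enumerate}
Item (a) follows from $\Diamond T_c$, item (b) from the two confluence conditions, and item (d) from backward confluence.
Item (c) is proved by induction on $\pi$, using $\mathsf{Ax}$ for propositions and (b) for implications.

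Say that $w$ \emph{codes} the assignment $s$ if $w$ satisfies $\mathsf{Ax}$ and all the equivalences $P^\ell_{x,i}\leftrightarrow P^\ell_{s(x),i}$ with $x$ in $\psi$.
Then $w$ satisfies $P^\ell_{t,i}\leftrightarrow P^\ell_{s(t),i}$ for all terms $t$ in these variables.
Every $w'\succeq w$ codes $s$.
By (c), if $w\to_cv$ for a command $c$ of $\psi$, then $v$ codes $s^c$.

Let $U$ be the set of worlds coding some assignment.
By (a), (c) and (d), on the worlds satisfying $\mathsf{Ax}$, the operator $\Box_c$ sends a union $\bigcup_n\|\pi_n\|$ of values of data formulas to $\bigcup_n\|\pi_n^c\|$.
So the iteration in $\mathsf{Num}_x$ closes there by step $\omega$, and $\mathsf{Num}_x$ holds iff $\bigwedge_{\ell,i}(P^\ell_{x,i}\leftrightarrow P^\ell_{n,i})$ holds for some $n$.
Hence $U=\|\mathsf{Ax}\land\bigwedge_x\mathsf{Num}_x\|$.

Let $\mathcal S$ be the structure with domain $U\setminus\|G\|$ and relations $\preceq$ and $\to_c$, for the commands $c$ of $\psi$.
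We evaluate the subformulas of $\psi$ in $\mathcal S$ by interpreting $Q(\bar t)$ as $Q(\bar t)^*$ and $[c]$ as in (d).
The set $U$ is closed under $\preceq$ and $\to_c$, and $G$ has the same truth value at both ends of a $\to_c$-step.
By induction on $\xi$, for all values of the fixed-point variables, $\xi^*$ holds throughout $U\cap\|G\|$, and its value on $U\setminus\|G\|$ is the value of $\xi$ in $\mathcal S$.
For fixed-points, note that $Y^*=G\lor Y$ ignores the part of $Y$ inside $\|G\|$.
Therefore, for $\beta\ge1$,
\begin{equation}\label{eq:approx}
\varphi^\beta_M=(U\cap\|G\|)\cup\psi^\beta_{\mathcal S}.
\end{equation}

Now let $K$ be the $\omega$-model on $\tuple{U\setminus\|G\|,\preceq}$ in which $Q(\bar n)$ holds iff $Q(\bar n)^*$ holds in $M$.
Relate a world $w$ of $\mathcal S$ to a state $(p,s)$ of $K$ if $w$ codes $s$ and is reachable from $p$ by finitely many $\to_c$-steps.
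This is a bisimulation, where $\to_c$ on states sends $(p,s)$ to $(p,s^c)$:
\begin{itemize}
\item At $w$, the formula $Q(\bar t)^*$ is equivalent to $Q(s(\bar t))^*$. The latter is fixed by the substitutions, so by (c) it has the same truth value at $w$ and at $p$.
\item The conditions for $\preceq$ follow by applying (b) along the path from $p$ to $w$.
\item The conditions for $\to_c$ follow from (a) and the remarks on coding.
\end{itemize}
On upsets of states, the reading (d) of $[c]$ agrees with its definition.
By the usual induction, bisimilar points belong to the same approximants.
Every world $w$ of $\mathcal S$ is related to some $(w,s)$.
So~\eqref{eq:approx} gives $\St(\varphi)\subseteq\St(\psi)\cup\{0\}=\St(\psi)$.

\subparagraph*{From $\omega$-models to $\ik$-models}
Fix an $\omega$-model $K$.
Extend it to a preorder $K^+$ by adding \emph{ladder points} $\tuple{\ell,n,i}$, for all indices $\ell$, $n\in\omega$ and $i\in\mathbb Z/3$, and \emph{markers} $m_{Q,\bar n}$.
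The preorder is generated by that of $K$ and by:
\begin{itemize}
\item $\tuple{\ell,n+1,i}\preceq\tuple{\ell,n,i'}$ for $i'\ne i$;
\item $m_{Q,\bar n}\preceq\tuple{(Q,j),n_j,0}$ for each argument place $j$;
\item $p\preceq u$ for all $p\in K$ and all ladder points $u$;
\item $p\preceq m_{Q,\bar n}$ for all $p\in K$ with $p\not\models Q(\bar n)$.
\end{itemize}
Say that $u$ \emph{sees} $v$ if $u\preceq v$.
As $\|Q(\bar n)\|$ is an upset, $p$ sees $m_{Q,\bar n}$ iff $p\not\models Q(\bar n)$.

The worlds of $M$ are the triples $(u,s,d)$, where $u\in K^+$, $s$ is an assignment defined also on $z$, and $d$ is a command.
The relation $\preceq$ changes only the first coordinate, and the $R$-successors of $(u,s,d)$ are the triples $(u,s^c,c)$.
Both confluence conditions hold.
At $(u,s,d)$, let $T_c$ hold iff $c=d$, let $G$ hold iff $u\notin K$, and let $P^\ell_{v,i}$ fail iff $u$ sees $\tuple{\ell,s(v),i}$.

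We claim that, for every term $t$,
\begin{equation}\label{eq:ladder}
(u,s,d)\not\models P^\ell_{t,i}\iff u\text{ sees }\tuple{\ell,s(t),i}.
\end{equation}
For the induction step, let $n=s(t)$.
Then $P^\ell_{t+1,i}$ fails iff $u$ sees a point which sees $\tuple{\ell,n,i+1}$ and $\tuple{\ell,n,i+2}$, but not $\tuple{\ell,n,i}$.
The only ladder point with this property is $\tuple{\ell,n+1,i}$, since points of this ladder of level at least $n+2$ see all three points of level $n$.
Points of $K$ also see all three.
Within one ladder, a marker sees either nothing or exactly what a single ladder point sees.
So a marker with the property sees $\tuple{\ell,n+1,i}$.
This proves~\eqref{eq:ladder}.

By~\eqref{eq:ladder}, every world $(u,s,d)$ satisfies $\mathsf{Ax}$ and codes $s$.
Let $p\in K$ and $\bar n=s(\bar t)$.
Then $Q(\bar t)^*$ fails at $(p,s,d)$ iff $p$ sees some $u$ which, for every $j$, sees $\tuple{(Q,j),n_j,0}$ but not $\tuple{(Q,j),n_j,1}$.
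Such a $u$ is not in $K$.
It is not a ladder point either, as $Q$ has at least two argument places.
So it is a marker for $Q$.
Now $\tuple{\ell,k,0}$ sees $\tuple{\ell,n,0}$ but not $\tuple{\ell,n,1}$ exactly when $k=n$.
Hence $m_{Q,\bar n}$ is the unique such $u$, and $Q(\bar t)^*$ holds at $(p,s,d)$ iff $p\models Q(\bar n)$.

Therefore $(p,s,d)\mapsto(p,s)$ is a bisimulation from the structure $\mathcal S$ of $M$ onto the states of $K$.
By~\eqref{eq:approx}, every stage in $K$ is a stage in $M$.
So $\St(\psi)\subseteq\St(\varphi)$. \qed

\section{Proof of Lemma~\ref{lem:absolute}}\label{app:absolute}
Fix a finite fragment of $\mathsf{ZFC}$ which proves, for each subformula of $\mu X.\varphi$, that its value exists in every model under every interpretation of the variables, and that its fixed-point iteration, if any, exists and stabilizes.
Call a transitive set \emph{adequate} if it satisfies this fragment.
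By reflection, every set belongs to an adequate set.
By the L\"owenheim--Skolem theorem and the Mostowski collapse, every real belongs to a countable adequate set.

An adequate $H$ computes values and stages correctly for every model $M\in H$.
This is proved by induction on formulas, for all interpretations of the variables in $H$.
In the fixed-point case, the approximants computed in $H$ are the true ones by a side induction.
Two consecutive ones are equal in $H$, so they are the true fixed-point.

For (1), $\beta\in\St(\varphi)$ iff some adequate $H$ contains a model with a world whose stage, computed in $H$, is $\beta$.
This is $\Sigma_1$.

For (2), each of the statements, and each of their negations, is true iff it holds in some countable adequate set containing the code.
This says that there is a real coding a well-founded structure with certain arithmetical properties, so it is $\Sigma^1_2$.

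For (3), take an adequate $H\ni N$ and a countable elementary submodel $H_0$ of $H$ containing $N$ and the given worlds.
Let $M$ be the restriction of $N$ to the worlds in $H_0$, and let $\pi$ be the Mostowski collapse of $H_0$.
Then $\pi$ restricts to an isomorphism from $M$ onto the $\ik$-model $\pi(N)$, which belongs to the adequate set $\pi[H_0]$.
By elementarity and correctness, each subformula has the same truth value at $u\in M$ in $M$ as in $N$.
Likewise, $|u|_M=\pi(|u|_N)$ if $|u|_N<\infty$, and $|u|_M=\infty$ otherwise.
As $\pi$ preserves the order of ordinals, $M\sqsubseteq N$. \qed

\end{document}
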